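# The Price of an Unknown Baseline in Cox Regression Under Interval Truncation and Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox regression is popular because the baseline hazard can be left unspecified at little statistical cost. We show that this fails under outcome-dependent truncation, even when the truncation mechanism is known exactly. Zilberstein, Anagnostides, Kilic, and Sandholm recently proved that the regression coefficient can be learned from event times truncated to $K$ intervals when the baseline is known. We determine what any estimator must pay for dropping that assumption. With $d$ covariates and inclusion probability $\alpha$, the sample complexity of reaching error $\varepsilon$ rises from $\widetilde\Theta(d/(\alpha^2\varepsilon^2))$ to $\widetilde\Theta((d/\alpha^2+K^2/\alpha^4)/\varepsilon^2)$. If follow-up ends after a fraction $p$ of the sampled events, then for $K\ge2$ and fixed $d$ it grows by a further factor $p^{-5}$, compared with $p^{-1}$ for a known baseline. Neither continuous covariates nor any finite degree of baseline smoothness restores the root-$n$ rate uniformly over truncation sets.

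## 1 Introduction

The Cox model separates the effect of covariates from the effect of time. On untruncated data, the partial likelihood estimates the first without modeling the second, and usually loses little information in doing so (Cox, 1972; Efron, 1977).

Zilberstein et al. (2026) study this model under *interval truncation*, where an individual can enter the dataset only if their event falls in one of $K$ known time windows. For a known baseline, they prove that projected stochastic gradient descent converges to the true coefficient. For an unknown baseline, they construct likelihoods with a spurious local minimum or a flat region. Those constructions obstruct local optimization, but they do not say whether another estimator could do as well as if the baseline were known. The next example shows that none can.

**Example 1 (Missing weekends).** A cohort is followed for 260 weeks from a common start date. Only individuals whose event falls on a weekday of this period are recorded. The baseline hazard is constant and accumulates to $1/2$ over the study. A recorded individual is exposed with probability $1/2$, and exposure has hazard ratio $2$.

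There is a second Cox model with hazard ratio $3$, whose baseline stays within a factor of three of the first, that produces almost the same data. With **ten million** uncensored records, no test identifies the correct model with probability $0.6$ under both. We verify this in Section 3.1.

The survival literature has noted difficulties of identification when some event times can never be sampled (Finkelstein et al., 1993; Vakulenko-Lagun et al., 2020). It also provides asymptotic normality under regularity conditions (Rennert and Xie, 2022). We know of no earlier result that determines how the sample complexity depends on the number of windows, the inclusion probability, and the event rate. Appendix A discusses further work.

**Our contributions.** Our main result identifies the minimax squared error with an unknown baseline, up to one logarithmic factor, as
$$\frac{d}{\alpha^2n}+\frac{K^2}{\alpha^4n}$$
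(Theorem 2). The first term is the error with a known baseline (Proposition 1). The second is the price of not knowing it. This price is quadratic in the number of windows, is already incurred with one binary covariate, and does not grow with the dimension. Nor is it specific to binary covariates: for every bounded nondegenerate covariate distribution, some known windows force squared error $\Omega(n^{-1/2})$ (Theorem 1).

We then show that censoring at a fixed time multiplies the second term by $p^{-5}$ (Theorem 3). Finally, we limit what can be gained from smoothness or from an external sample of the baseline distribution (Theorem 4).

The lower bounds hold for all estimators. The matching estimator uses exhaustive search, and we do not claim that it is computationally efficient.

## 2 Preliminaries

An individual with covariates $x\in\mathcal X\subset\mathbb R^d$ has an event time $T^*$ with hazard $\lambda(x)h_0(t)$, where $\lambda(x)=e^{x^\top\theta}$. The baseline $h_0$ is positive and locally integrable, and $H_0(t)=\int_0^th_0$ tends to infinity.

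**Definition 1 (Interval truncation).** Fix $K$ disjoint bounded intervals, called *windows*, with weights in $(0,1]$. Let $\rho(t)$ be the weight of the window containing $t$, or zero if there is none. An individual is included with probability $\rho(T^*)$. Given $x$ and inclusion, $T^*$ has density
$$p_{\lambda,h_0}(t)=\frac{\rho(t)\,\lambda h_0(t)e^{-\lambda H_0(t)}}{\pi(x)},\qquad \lambda=\lambda(x),$$
where $\pi(x)$ is the inclusion probability.

We observe $n\ge2$ independent included individuals, whose covariates have law $\mu$. As in a conditional likelihood analysis, nothing is known about the covariate law before truncation. This matters, since comparing that law with $\mu$ would reveal $\pi$ up to a constant.

Let $\tau$ be the right endpoint of the last window, and fix constants $R\ge1$ and $A\ge2$.

**Assumption 1 (Boundedness).** $H_0(\tau)\le A$, and $\theta$ belongs to $\Theta=\{\theta:\sup_{x\in\mathcal X}|x^\top\theta|\le R\}$.

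**Assumption 2 (Inclusion).** $\pi(x)\ge\alpha$ for every $x\in\mathcal X$, where $0<\alpha\le1/2$.

**Assumption 3 (Administrative censoring).** All event times are right-censored at a known time $t_c$. For every $x$, an included individual is uncensored with probability at least $p$.

The case $p=1$ means no censoring.

**Definition 2 (Minimax risk).** A *design* consists of $\mathcal X$, the windows, their weights, and $t_c$, all known to the learner. Define
$$\mathcal R_n(d,K,\alpha,p)=\sup_{\text{designs}}\ \inf_{\widehat\theta}\ \sup_{\mu,\theta,h_0}\ \mathbb E\Big[\operatorname{Var}_{x\sim\mu}\big(x^\top(\widehat\theta-\theta)\big)\Big],$$
where the inner supremum is subject to Assumptions 1–3. Define $\mathcal R_n^{\rm known}$ in the same way, with $h_0$ part of the design.

For covariates with identity covariance, the loss is $\|\widehat\theta-\theta\|_2^2$. It is at most $4R^2$ whenever $\widehat\theta\in\Theta$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants depending only on $R$ and $A$.

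Our lower bounds use the *$K$ standard windows on $(0,w)$*. These are the intervals $(a_k,a_k+\frac{3w}{4K})$ with $a_k=(k-1)w/K$, each with weight one. Unless stated otherwise, $w=4\alpha$.

## 3 Main results

We first record the benchmark for a known baseline, in which the number of windows plays no role. All proofs are in Appendix B.

**Proposition 1 (Known baseline).** For every $K\ge1$ and $0<p\le1$,
$$\min\Big\{1,\frac d{\alpha^2pn}\Big\}\lesssim\mathcal R_n^{\rm known}(d,K,\alpha,p)\lesssim\frac{d\log n}{\alpha^2pn}.$$

For the rest of this section there is no censoring. The difficulty with an unknown baseline comes from the identity
$$\log\frac{p_{\lambda,h_0}(t)}{p_{1,h_0}(t)}=\text{const}-(\lambda-1)H_0(t).$$
A comparison between individuals reveals only the product $(\lambda-1)H_0$. To separate the two factors, one must also use the fact that $h_0$ is the slope of $H_0$. Because $H_0$ can rise freely across each gap, this fact can be checked only inside a window.

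**Proof overview.** Lemma 1 trades the scale of $H_0$ against that of $\lambda-1$, resetting the resulting discrepancy in each gap. This gives the lower bound in Theorem 1. For the upper bound, Lemma 2 replaces the baseline by $O(K)$ parameters. Lemma 3 introduces two rank statistics that measure the slope of $H_0$ early and late in the study. Lemma 4 shows that these two numbers resolve the ambiguity left by a likelihood fit. Since only two numbers need to be estimated very precisely, the factor $K^2$ in Theorem 2 does not multiply the dimension.

### 3.1 Rescaling the hazard ratio

The first lemma applies to any baseline and any weights.

**Lemma 1.** Suppose consecutive windows are separated by gaps of positive length. Suppose also that $H_0(\tau)\le w$ and that $H_0$ increases by at most $\ell$ on each window. For every $\kappa\in(0,1]$ there is a baseline $\widetilde h_0$ such that, on the windows,
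$$\widetilde h_0e^{-\widetilde H_0}=\kappa h_0e^{-H_0}\quad\text{and}\quad0\le\kappa H_0-\widetilde H_0\le b:=(1-\kappa)w(e^{\kappa\ell}-1).\tag{1}$$
Any baseline satisfying (1) has, for all $\lambda,\lambda'>0$,
$$D_{\rm KL}\big(p_{\lambda,h_0}\,\|\,p_{\lambda',\widetilde h_0}\big)\le\frac18\Big(w\,\big|\lambda-1-\kappa(\lambda'-1)\big|+b\,|\lambda'-1|\Big)^2.\tag{2}$$

In Example 1, take $\kappa=1/2$, $w=1/2$, and $\ell=1/728$, so that $b<1.72\times10^{-4}$. The divergence is zero for an unexposed individual and less than $1.48\times10^{-8}$ for an exposed one. By Pinsker's inequality, the two laws of ten million records are at total variation distance less than $0.2$. In the construction, $\widetilde h_0/h_0$ lies in $[0.38,0.5]$ on weekdays and in $[0.5,0.82]$ on the weekends between windows.

For general covariates, the first term in (2) measures how well the linear model can represent the rescaled hazard ratios.

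**Theorem 1 (Lower bound for every covariate distribution).** Fix a law $\mu$ on $\mathcal X$. Let $Z:\mathcal X\to[-1,1]$ be such that $Z,Z^2,\dots,Z^r$ are linear functions of $x$. Under the $K$ standard windows, every estimator has worst-case risk at least an absolute constant times
$$\operatorname{Var}_\mu(Z)\cdot\min\Big\{1,\ \frac{K^2}{\alpha^4n},\ (\alpha^2n)^{-1/(r+1)}\Big\}.$$
If $Z$ takes values in $\{0,1\}$, the last term can be omitted.

The case $r=1$ covers every bounded nondegenerate covariate law. With $\alpha=1/2$ and $K\ge n^{1/4}$, it gives squared error $\Omega(n^{-1/2})$. Including polynomial terms of degree $r$ in a covariate raises this to $\Omega(n^{-1/(r+1)})$ for large $K$.

### 3.2 Reducing to finitely many cells

For the upper bound, we select short time intervals of comparable probability. On the scale $u=H_0(t)$, each has an unknown center and width.

**Definition 3 (Cell model).** Fix an even integer $J$, weights $q_1,\dots,q_J\in(0,1]$, and a covariate law. A *cell model* $M$ consists of $\theta\in\Theta$ and $J$ nonoverlapping intervals in $[0,A]$, with centers $u_1<\dots<u_J$ and widths $\ell_j$, such that
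$$\ell_j\le\frac{C_0}J\quad\text{and}\quad\frac\alpha{C_0J}\le q_j\ell_j\le C_0\,q_i\ell_i\quad\text{for all }i,j.\tag{3}$$
An observation consists of a covariate $x$, a cell $j$ drawn with probability
$$P_j(x)\propto q_j\int_{u_j-\ell_j/2}^{u_j+\ell_j/2}e^{-\lambda(x)u}\,du,$$
and a position $V\in(0,1)$ with density proportional to $e^{-\lambda(x)\ell_jV}$. The learner sees the weights, the covariates, the cells, and the order of the positions within each cell.

The constant $C_0$ is supplied by the next lemma. Note that (3) implies $JP_j(x)\asymp1$.

**Lemma 2.** There are constants $C_0,C$, depending only on $R,A$, with the following property. Let $J\ge K$ be even and $n\ge CJ\log n$. Except with probability $O(1/n)$, one can convert $n$ uncensored observations into $2m$ independent observations from a cell model with the same $\theta$, where $m\asymp n$. Its covariate law has density $\asymp1$ with respect to $\mu$.

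This change of covariate law affects the loss by a constant factor, so we keep the symbol $\mu$. Write $\|\cdot\|$ for the $L^2(\mu)$ norm and $\operatorname{sd}$ for standard deviation under $\mu$. Primes and hats refer to models $M'$ and $\widehat M$. Define
$$\operatorname{dist}(M,M')=\frac1J\sum_j\|\log P_j-\log P_j'\|.$$

### 3.3 Recovering the scale from ranks

Let $S_-$ and $S_+$ be the first and second halves of $\{1,\dots,J\}$. For two independent observations $(x,j,V)$ and $(\tilde x,\tilde\jmath,\widetilde V)$, write $\Delta g=g(x)-g(\tilde x)$. Given a function $\phi$ of the covariates, define the symmetric kernels
$$f_\pm=Jq_j\,\mathbf 1\{j=\tilde\jmath\in S_\pm\}\,\Delta\phi\,\operatorname{sign}(\widetilde V-V),$$
and let $W_\pm(M)=\mathbb E_M f_\pm$. These quantities measure the concordance between $\phi$ and the order of events within a cell.

**Lemma 3.** There is a smooth positive function $\gamma$ on $\mathbb R^2$, with $\nabla\gamma(0,0)=0$, such that
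$$\mathbb E_M[f_\pm\mid x,\tilde x]=\frac1J\sum_{j\in S_\pm}q_j\ell_j\,\Delta\phi\,\Delta\lambda\,G_j,\qquad G_j=J^2P_j(x)P_j(\tilde x)\,\gamma\big(\lambda(x)\ell_j,\lambda(\tilde x)\ell_j\big).$$

Suppose two models have nearly the same cell probabilities but different scales. We show that the ratio of their concordances then drifts almost monotonically with $j$. They therefore cannot agree on both $W_-$ and $W_+$. In the next lemma, $Q=\max_jq_j\ell_j$.

**Lemma 4 (Stability).** There is a constant $J_0$, depending only on $R,A$, such that the following holds for $J\ge J_0$. Let $M,M',\widehat M$ be cell models at pairwise distance at most $\delta>0$, and let $z\ge0$. Suppose that either $\operatorname{sd}(\widehat\lambda)\le\delta$, or
$$\max_\pm|W_\pm(M)-W_\pm(M')|\le z+(Q+Q')\delta\quad\text{for }\phi=\frac{\widehat\lambda-\mathbb E\widehat\lambda}{\operatorname{sd}(\widehat\lambda)}.\tag{4}$$
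Then
$$\operatorname{sd}\big(x^\top(\theta-\theta')\big)\lesssim\frac\delta\alpha+\frac{Jz}{\alpha^2}.$$

### 3.4 The minimax rate

Lemma 4 suggests a likelihood fit followed by matching the two concordances.

> **Algorithm 1 (Likelihood screening and concordance matching).**
> 1. Let $J$ be the smallest even integer at least $\max\{K,J_0\}$. Use Lemma 2 to obtain two batches of size $m$. Return $0$ if too few observations remain.
> 2. Let $\mathcal N$ be a smallest $n^{-2}$-net of the cell models, with respect to the largest change in $x^\top\theta$ (over $\mathcal X$), $u_j$, and $\log\ell_j$. Set $L=\log(n|\mathcal N|)$.
> 3. On the first batch, compute $\mathcal L(M)=\sum_i\log P_{j_i}(x_i)$ for $M\in\mathcal N$. Let $\widehat M$ be a maximizer, and set $\mathcal C=\{M:\mathcal L(M)\ge\mathcal L(\widehat M)-L\}$.
> 4. Take $\phi=\widehat\lambda$. Over all pairs in the second batch, let $\widehat W_\pm$ be the average of $f_\pm$, and let $\widetilde W_\pm(M)$ be the average of $\mathbb E_M[f_\pm\mid x,\tilde x]$.
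> 5. Return the coefficient of a model $M\in\mathcal C$ minimizing $\max_\pm|\widehat W_\pm-\widetilde W_\pm(M)|$.

**Theorem 2 (Minimax risk with an unknown baseline).** For all $d,K\ge1$,
$$\min\Big\{1,\frac d{\alpha^2n}+\frac{K^2}{\alpha^4n}\Big\}\lesssim\mathcal R_n(d,K,\alpha,1)\lesssim\frac{(d+K)\log n}{\alpha^2n}+\frac{K^2}{\alpha^4n}.$$

This determines the risk up to a constant when $(d+K)\log n\le K^2/\alpha^2$, and up to $\log n$ in general. It also shows that $\theta$ is identifiable whenever the covariates have a nonsingular covariance matrix, although the baseline need not be.

## 4 Censoring and side information

With a known baseline, censoring costs only a factor $1/p$. With an unknown baseline, one window beyond the end of follow-up is enough to make the censored observations useless for determining the scale.

**Theorem 3 (The cost of censoring).** For $K\ge2$ and $0<p\le1/2$,
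$$\min\Big\{1,\frac d{\alpha^2pn}+\frac{K^2}{\alpha^4p^5n}\Big\}\lesssim\mathcal R_n(d,K,\alpha,p)\lesssim\frac{(d+K)\log n}{\alpha^2p^3n}+\frac{K^2}{\alpha^4p^5n}.$$

This determines the risk up to $\log n$ whenever $d\lesssim K^2/(\alpha p)^2$, and in particular for fixed $d$.

One might hope to bridge the gaps by assuming that the baseline is smooth. One might also estimate it from a registry, as Zilberstein et al. (2026) suggest. Our last result limits both approaches.

**Theorem 4 (Smooth baselines and external data).** Let $x$ be uniform on $\{0,1\}$, with standard windows and no censoring.

(a) Let $\alpha=1/2$, let $r\ge1$ be an integer, and let $K=\lceil n^{1/(2r+2)}\rceil$. Suppose it is known that $1/2\le h_0\le2$ and that the first $r$ derivatives of $h_0$ are bounded by one. Every estimator still has worst-case risk at least $c_rn^{-r/(r+1)}$, where $c_r>0$ depends only on $r$.

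(b) Suppose the learner also receives $N$ independent, untruncated event times with hazard $h_0$. Every estimator has worst-case risk
$$\gtrsim\min\Big\{1,\frac{K^2}{\alpha^4n},\frac1{\alpha N}\Big\}.$$

## 5 Conclusions

Under interval truncation, an unknown baseline adds $K^2/(\alpha^4n)$ to the minimax squared error of Cox regression. Administrative censoring multiplies this term by $p^{-5}$. No change of objective or optimizer can therefore extend known-baseline accuracy to an unknown baseline.

We leave open whether Theorem 2 can be attained in polynomial time and without the logarithm. We have also not determined the sharp dependence on $d$ in Theorem 3, an upper bound under unknown random censoring, or whether the exponents involving $r$ in Theorems 1 and 4 are optimal.

## A Additional related work

The closest work is Zilberstein et al. (2026), from which we take the weighted truncation model and the use of the time scale $H_0(T^*)$. Their convergence bound has constants that depend on the population model, and their negative results concern the likelihood landscape and identification of the baseline. For right truncation, Finkelstein et al. (1993) study the full likelihood. Vakulenko-Lagun et al. (2020) give weighted estimators under a positivity condition and discuss its failure. Positivity fails in every gap of our model.

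In truncated linear regression with a known truncation set and constant inclusion probability, the sample complexity scales as $\widetilde O(d/\varepsilon^2)$ under standard covariate conditions (Daskalakis et al., 2019). Kouridakis et al. (2026) handle an unknown union of $K$ intervals in time $\operatorname{poly}(dK/\varepsilon)$. In our setting, the dependence on $K$ appears even though the intervals are known.

Hahn (1994) and Ishwaran (1996) show that root-$n$ estimation can fail in hazard models with unobserved frailty. Our model has no frailty.

Several ingredients are classical. The invariance of likelihood-ratio structure under truncation is exploited by Chan (2013). The product of covariate and time scores resembles Goodman's (1979) association model. The statistics $\widehat W_\pm$ are stratified rank statistics in the spirit of van Elteren (1960).

## B Omitted proofs

We use four standard tools.

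**(T1) Divergence.** If $dP'/dP\propto e^g$ with $g$ bounded, then $D_{\rm KL}(P\|P')=\log\mathbb E_Pe^g-\mathbb E_Pg$. This is at most $(\sup g-\inf g)^2/8$ by Hoeffding's lemma. It is also at most $\mathbb E_P[e^g-1-g]$.

**(T2) Le Cam and Assouad.** Suppose the data distributions of two parameters at distance $s$ have divergence $O(1)$. Then every estimator has expected squared error $\gtrsim s^2$ at one of them. If parameters are indexed by $\{0,1\}^d$ and neighbors have divergence $O(1)$, every estimator of the index has worst-case expected Hamming error $\gtrsim d$ (Tsybakov, 2009, Theorems 2.2 and 2.12).

**(T3) U-statistics.** Let $U$ be the average of a symmetric kernel $f(O_1,O_2)$ over all pairs of $m$ i.i.d. observations. Then
$$\operatorname{Var}U\lesssim \frac{\mathbb E\big[\mathbb E(f\mid O_1)^2\big]}m+\frac{\mathbb Ef^2}{m^2}$$
(Hoeffding, 1948). With probability at least $1-2e^{-L}$,
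$$|U-\mathbb EU|\lesssim\sqrt{L\,\mathbb Ef^2/m}+L\|f\|_\infty/m.$$
This is Bernstein's inequality combined with Hoeffding (1963, Section 5).

**(T4) Likelihood over a finite class.** Let a finite class $\mathcal N$ of conditional laws for a discrete outcome contain the truth $M^*$. Define $L$, $\mathcal L$, and $\mathcal C$ as in Algorithm 1, and put $\mathsf h^2(M)=\frac12\mathbb E\sum_j(\sqrt{P_j}-\sqrt{P_j^*})^2$. Then
$$\mathbb Ee^{\mathcal L(M)-\mathcal L(M^*)}\le1,\qquad\mathbb Ee^{(\mathcal L(M)-\mathcal L(M^*))/2}\le e^{-m\mathsf h^2(M)}.$$
By Markov's inequality and a union bound, with probability at least $1-2/n$ the set $\mathcal C$ contains $M^*$ and all its members satisfy $\mathsf h^2\le3L/(2m)$.

### Proof of Proposition 1

*Upper bound.* Let $U=H_0(T^*)$, and let $\nu$ be the measure on $[0,A]$ with density $\rho\circ H_0^{-1}\le1$. Its total mass $\bar\pi$ satisfies $\bar\pi\asymp\pi(x)\ge\alpha$. For every $\lambda\in[e^{-R},e^R]$, the sampled law of $U$ has density $\asymp1/\bar\pi$ with respect to $\nu$.

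Choose $u_0\le H_0(t_c)$ with $\nu[0,u_0]=\min\{\nu[0,H_0(t_c)],\bar\pi/2\}$. The indicator $B=\mathbf 1\{U\le u_0\}$ is observable. Its mean $F(\lambda)$ satisfies $F\gtrsim p$ and $1-F\gtrsim1$. Differentiating gives
$$\frac{dF}{d\lambda}=F(1-F)\big(\mathbb E[U\mid B=0]-\mathbb E[U\mid B=1]\big)\gtrsim F\bar\pi,$$
because, given $B=0$, the variable $U-u_0$ is positive and has Lebesgue density $O(1/\bar\pi)$. Hence $\sqrt F$ has slope $\gtrsim\alpha\sqrt p$.

Take an $n^{-2}$-net of $\Theta$ in the seminorm $\sup_x|x^\top\theta|$, with logarithmic size $O(d\log n)$. Moving the truth to the net changes the law of the $n$ pairs $(x,B)$ by $O(1/n)$ in total variation, and hence changes the risk by $O(1/n)$. Applying (T4) to these pairs gives the bound.

*Lower bound.* Use the standard windows, $h_0\equiv1$, and $\mu$ uniform on $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$. The loss is then $\|\widehat\theta-\theta\|_2^2/d$. Let $\theta\in\{0,s\}^d$ with $s\le0.1$, so that $\lambda\ge0.9$.

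The union $S$ of the standard windows carries at least $3/4$ of the mass of any decreasing density on $(0,w)$. Since $w=4\alpha\le2$,
$$\int_S\lambda e^{-\lambda t}dt\ge\tfrac34\min\{1,\lambda\}(1-e^{-w})\ge1.29\min\{1,\lambda\}\,\alpha.\tag{5}$$
Thus Assumption 2 holds. The sampled density is $\asymp1/w$ on $S$, so we can choose $t_c$ to make every event probability lie between $p$ and $O(p)$.

Changing $\lambda$ by $O(s)$ gives a log-likelihood ratio with oscillation $O(s\alpha)$. Subtract its value at the censored outcome, or at any outcome if there is no censoring. Then (T1) bounds the divergence by $O(ps^2\alpha^2)$. Neighboring parameters differ on a set of covariates of probability $1/d$. Apply (T2) with $s^2\asymp\min\{1,d/(\alpha^2pn)\}$. ∎

### Proof of Lemma 1

For $a\ge0$, define
$$\Phi_a(u)=-\log\big(e^{-\kappa a}-\kappa e^{-a}+\kappa e^{-u}\big).$$
The argument of the logarithm is positive. The function $\Phi_a$ is strictly increasing, with $\Phi_a(a)=\kappa a$ and $\Phi_a'(u)e^{-\Phi_a(u)}=\kappa e^{-u}$. Direct integration gives
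$$e^{\kappa u-\Phi_a(u)}=1+\kappa\int_a^ue^{\kappa(u-v)}\big(1-e^{-(1-\kappa)v}\big)\,dv.\tag{6}$$
For $a\le u\le\min\{a+\ell,w\}$, the right side lies in $[1,1+b]$.

On a window whose left endpoint has cumulative hazard $a$, set $\widetilde H_0=\Phi_a\circ H_0$. This gives (1). At the end of a window $\widetilde H_0\le\kappa H_0$, while at the start of the next $\widetilde H_0=\kappa H_0$. We can therefore interpolate across each gap, linearly in $H_0$, with positive slope. Set $\widetilde h_0=\kappa h_0$ before the first window and $\widetilde h_0=h_0$ after the last.

By (1), the ratio of the unnormalized densities on the windows is
$$\frac{\lambda'\widetilde h_0e^{-\lambda'\widetilde H_0}}{\lambda h_0e^{-\lambda H_0}}=\frac{\kappa\lambda'}\lambda\exp\Big(\big[\lambda-1-\kappa(\lambda'-1)\big]H_0+(\lambda'-1)(\kappa H_0-\widetilde H_0)\Big).\tag{7}$$
Now (2) follows from (T1). ∎

### Proof of Theorem 1

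Let $h_0\equiv1$, and let $\widetilde h_0$ satisfy (1) with $\kappa\in[0.9,1]$. We first check the assumptions for any $\lambda'\ge0.9$. We have $\widetilde H_0(\tau)\le2$, and the inclusion probability is
$$\kappa\lambda'\int_Se^{-t-(\lambda'-1)\widetilde H_0(t)}dt.$$
Use $\widetilde H_0(t)\le t$ when $\lambda'\ge1$, and $\widetilde H_0\ge0$ otherwise. By (5), the probability is at least $1.29\cdot0.81\,\alpha>\alpha$. The case $\kappa=1$ covers $h_0$ itself.

Now fix $\kappa=0.9$ and $s\le1/20$. Let $L_r$ be the degree-$r$ Taylor polynomial of $\log(1+\cdot)$. By hypothesis there are coefficients with
$$x^\top\theta=L_r(\kappa sZ),\qquad x^\top\theta'=L_r(sZ).$$
Both predictors are at most $1/19$ in absolute value, so $(\theta,h_0)$ and $(\theta',\widetilde h_0)$ satisfy the assumptions. Uniformly in $r$,
$$\lambda-1=\kappa sZ+O(s^{r+1}),\qquad\lambda'-1=sZ+O(s^{r+1}).$$
By (2), the divergence per observation is $O(\alpha^2s^{2r+2}+\alpha^4s^2/K^2)$.

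As a function of $Z\in[-1,1]$, the difference $x^\top(\theta'-\theta)$ has derivative at least
$$(1-\kappa)\Big(s-\sum_{i\ge2}is^i\Big)\ge\frac s{20}.$$
Its variance is therefore at least $s^2\operatorname{Var}(Z)/400$. Apply (T2) with
$$s=\frac1{20}\min\Big\{1,\frac K{\alpha^2\sqrt n},(\alpha^2n)^{-1/(2r+2)}\Big\}.$$
For binary $Z$, the hypothesis holds for every $r$, and we let $r\to\infty$. ∎

### Proof of Lemma 2

Use equally spaced order statistics of the first $\lfloor n/2\rfloor$ event times to divide the time axis into $3J$ pieces. By Chernoff bounds for uniform order statistics, all pieces have sampled probability $\asymp1/J$, except with probability $O(1/n)$. At most $K-1$ pieces meet more than one window. Discard these, and intersect each remaining piece with its window. This leaves at least $2J$ intervals.

Put $\bar\pi=\int\rho\,dH_0\gtrsim\alpha$. By Assumption 1, an interval of weight $q$ and $H_0$-width $\ell$ has sampled probability $\asymp q\ell/\bar\pi$, uniformly in $x$. Hence all remaining intervals satisfy $q\ell\asymp\bar\pi/J$.

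Keep the $J$ intervals with the largest weights as cells. At least $J$ others remain, and one of those has $H_0$-width at most $A/J$. Its weight is no larger than that of any cell, so every cell has width $O(1/J)$. This proves (3).

For every $x$, the cells have total sampled probability $\asymp1$. Thus, except with probability $O(1/n)$, at least $2m$ of the unused observations fall in cells, for some $m\asymp n$. Take the first $2m$. They are i.i.d. from the asserted cell model, with $V$ the relative position of $H_0(T^*)$ in its cell. Within a cell, the positions have the same order as the observed times. ∎

### Proof of Lemma 3

Let $V_a,V_b$ be independent, with densities $e^{-av}/Z_a$ and $e^{-bv}/Z_b$ on $(0,1)$, for real $a,b$. Then
$$\mathbb E\operatorname{sign}(V_b-V_a)=\frac2{Z_aZ_b}\iint_{0<v<\tilde v<1}e^{-(a+b)(v+\tilde v)/2}\sinh\frac{(a-b)(\tilde v-v)}2\,dv\,d\tilde v.$$
This equals $(a-b)\gamma(a,b)$ with $\gamma$ smooth and positive. The reflection $v\mapsto1-v$ gives $\gamma(-a,-b)=\gamma(a,b)$, so $\nabla\gamma(0,0)=0$. Substitute $a=\lambda(x)\ell_j$ and $b=\lambda(\tilde x)\ell_j$, and sum over the common cell. ∎

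### Proof of Lemma 4

Let $\eta=1/J_0$. We take $\eta$ sufficiently small, and implied constants in this proof do not depend on it. Write $\operatorname{av}$ for the average over $j$, and set $\chi_j=\pm1$ on $S_\pm$. The notation $O_{\rm av}(b)$ denotes a sequence whose absolute values have average $O(b)$.

**Step 1: Normalization.** In each model, divide $\lambda$ by $\mathbb E\lambda$, multiply all $u_j$ and $\ell_j$ by $\mathbb E\lambda$, and translate the centers so that $\operatorname{av}u_j=0$. This preserves $P_j$, $G_j$, and $W_\pm$, and changes $Q$ by a bounded factor. We now have
$$\mathbb E\lambda=1,\quad\lambda\asymp1,\quad|u_j|\lesssim1,\quad\ell_j\lesssim\eta,\quad JP_j\asymp1,\quad G_j\asymp1.$$
Define
$$y=\lambda-1,\qquad w=\operatorname{av}\chi_ju_j,\qquad v=wy,\qquad\sigma=\|v\|.$$
Since $\operatorname{sd}(x^\top(\theta-\theta'))\lesssim\|y-y'\|$, it suffices to bound the latter.

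The number $w$ is the mean absolute deviation of the centers from their median. Also, $u_{j+1}-u_j\ge(\ell_j+\ell_{j+1})/2\gtrsim\alpha/J$ and $u_J-u_1\le Jw$. Therefore
$$\alpha\lesssim w\lesssim1,\qquad\operatorname{av}|u_j|\le2w,\qquad\operatorname{av}\ell_j\le2w.\tag{8}$$

Let $\psi(s)=\log\frac{\sinh(s/2)}{s/2}$, a smooth even function. Then $P_j\propto q_j\ell_je^{-\lambda u_j+\psi(\lambda\ell_j)}$. So for some function $a$,
$$D_j:=\log\frac{P_j'}{P_j}=a(x)+\log\frac{\ell_j'}{\ell_j}+\lambda u_j-\lambda'u_j'+\Psi_j,\qquad\Psi_j:=\psi(\lambda'\ell_j')-\psi(\lambda\ell_j).\tag{9}$$
Put $\mathcal E=\delta+\operatorname{av}\operatorname{sd}(\Psi_j)$. Center (9) first in $x$ and then in $j$. This gives the first inequality below, and averaging against $\chi_j$ gives the second:
$$\operatorname{av}\|yu_j-y'u_j'\|\le2\mathcal E,\qquad\|v-v'\|\le2\mathcal E.\tag{10}$$

**Step 2: Weak signals.** We have $\operatorname{sd}(\psi(\lambda\ell_j))\lesssim\ell_j^2\|y\|$. Hence (8) gives
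$$\mathcal E\lesssim\delta+\eta(\sigma+\sigma').$$
This and (10) apply to any two of the three models.

Suppose one of $\sigma,\sigma',\widehat\sigma$ is at most $\delta/\eta$. Then all three are $O(\delta/\eta)$, so $\|y\|+\|y'\|\lesssim\delta/(\eta\alpha)$. This proves the lemma once $\eta$ is fixed. It covers the case $\operatorname{sd}(\widehat\lambda)\le\delta$.

Otherwise (4) holds, $\delta<\eta\sigma$, and $\sigma\asymp\sigma'\asymp\widehat\sigma$. Moreover $\mathcal E\lesssim\eta\sigma$, and $\phi=\widehat v/\widehat\sigma$ is within $O(\eta)$ of both $v/\sigma$ and $v'/\sigma$ in $L^2(\mu)$. Consequently
$$N_j:=\mathbb E[\Delta\phi\,\Delta v\,G_j]=\sigma\,\mathbb E[(\Delta\phi)^2G_j]+O(\eta\sigma)\asymp\sigma,$$
and likewise $N_j'\asymp\sigma$. Let $c_j=q_j\ell_jN_j/w$. By Lemma 3 and (3), for every $i$,
$$W_\pm=\frac1J\sum_{j\in S_\pm}c_j\asymp c_i\asymp\frac{Q\sigma}w\gtrsim\frac{\alpha\|y\|}J.\tag{11}$$
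The same holds for $M'$.

**Step 3: Reduction to relative errors.** By symmetry, assume $w\le w'$. Define
$$\beta=1-\frac w{w'},\qquad\xi=\frac{\mathcal E}\sigma,\qquad\zeta=\max_\pm\Big|\frac{W_\pm'}{W_\pm}-1\Big|.$$
Since $y-y'=\beta y+(v-v')/w'$,
$$\|y-y'\|\le(\beta+2\xi)\|y\|.\tag{12}$$
By (11), $(Q+Q')\delta\lesssim(W_\pm+W_\pm')\,w'\delta/\sigma$, and $w'\delta/\sigma=O(\eta)$. So (4) implies
$$\zeta\lesssim\frac{Jz}{\alpha\|y\|}+\frac{w'\delta}\sigma.$$
In view of (8) and (12), the lemma follows from
$$\beta+\xi\lesssim\frac\delta\sigma+\frac\zeta{w'}.\tag{13}$$
This is immediate if $\zeta>1/2$, so assume $\zeta\le1/2$. Set
$$X=\beta+\xi+\frac{\operatorname{av}|\ell_j'-\ell_j|}{w'},\qquad Y=\frac\delta\sigma+\frac\zeta{w'}+\eta X.$$
We prove $X\lesssim Y$. For small $\eta$, absorbing the term $\eta X$ then gives (13).

**Step 4: Consequences of matching cell probabilities.** Split
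$$\Psi_j=\big[\psi(\lambda'\ell_j')-\psi(\lambda'\ell_j)\big]+\big[\psi(\lambda'\ell_j)-\psi(\lambda\ell_j)\big].$$
The first bracket and its derivative in $\lambda'$ are $O(\eta|\ell_j'-\ell_j|)$, so its standard deviation is $O(\eta|\ell_j'-\ell_j|\,\|y'\|)$. The second bracket is pointwise $O(\eta\ell_j|y-y'|)$. By (8) and (12),
$$\operatorname{av}\|\Psi_j\|\lesssim\eta Xw',\qquad\operatorname{av}\operatorname{sd}(\Psi_j)\lesssim\eta X\sigma.$$
The second bound gives $\xi\lesssim Y$.

Next, we have the identity
$$y\big(u_j-(1-\beta)u_j'\big)=(yu_j-y'u_j')+\frac{(v'-v)u_j'}{w'}.$$
By (8) and (10), it follows that $u_j'-u_j=\beta u_j'+O_{\rm av}(\xi w)$. Take expectations in (9) and use $\delta=(\delta/\sigma)w\|y\|\lesssim Yw'$. We obtain
$$\log(\ell_j'/\ell_j)=\text{const}+\beta u_j'+O_{\rm av}(Yw').\tag{14}$$

**Step 5: The ratio $N_j'/N_j$ is nearly constant.** Write $v'=bv+g$ with $b\in\mathbb R$ and $\mathbb E[\phi g]=0$. Since $\mathbb E[\phi v]\asymp\sigma$, inequality (10) gives $b=1+O(\xi)$ and $\|g\|\lesssim\xi\sigma$. Then
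$$N_j'-bN_j=\mathbb E[\Delta\phi\,\Delta g\,G_j']+b\,\mathbb E[\Delta\phi\,\Delta v\,(G_j'-G_j)].$$

For the first term, $\mathbb E[\Delta\phi\,\Delta g]=0$, so we may subtract any constant from $G_j'$. The derivative of $\log P_j'$ in $\lambda'$ is $-u_j'+O(\ell_j')$ minus the $P'$-weighted mean of this quantity over cells. By (8), the oscillation of $G_j'$ over $(x,\tilde x)$ is thus $O(|u_j'|+\ell_j'+w')$, which is $O_{\rm av}(w')$. By Cauchy–Schwarz, the first term is $O_{\rm av}(\xi\sigma w')$.

For the second term, $\nabla\gamma=O(\eta)$ on the relevant range. Hence
$$|G_j'-G_j|\lesssim r_j(x)+r_j(\tilde x)+\eta|\ell_j'-\ell_j|,\qquad r_j:=|D_j|+\eta\ell_j|y-y'|.$$
For the parts containing $r_j$, use $|\Delta v|\lesssim w$ and Cauchy–Schwarz. For the last part, use $\mathbb E|\Delta\phi\,\Delta v|\lesssim\sigma$. The second term is therefore
$$O\big(w\|r_j\|+\sigma\eta|\ell_j'-\ell_j|\big)=O_{\rm av}(w\delta+\sigma\eta Xw').$$

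Both terms are $O_{\rm av}(\sigma Yw')$. Since $N_j'\asymp bN_j\asymp\sigma$,
$$\log\frac{N_j'}{bN_j}=O_{\rm av}(Yw').\tag{15}$$

**Step 6: Comparing the two halves.** Let $t_j=\log(c_j'/c_j)$. These numbers are bounded, by (11) and $\zeta\le1/2$. The definition of $c_j$, together with (14) and (15), gives
$$t_j=s_j+O_{\rm av}(Yw'),\qquad s_j:=\operatorname{av}_i t_i+\beta u_j'.$$
The sequence $s_j$ is bounded and nondecreasing.

The $c_j$-weighted mean of $e^{t_j}-1$ over $S_\pm$ is $W_\pm'/W_\pm-1$. The weights are comparable and $\zeta\le Yw'$. So the weighted mean of $B_j:=e^{s_j}-1$ over either half is $O(Yw')$.

By monotonicity, $B_{J/2}$ lies between these two means, so it is also $O(Yw')$. The differences $B_j-B_{J/2}$ have constant sign on each half, and their weighted mean there is $O(Yw')$. Hence $B_j=O_{\rm av}(Yw')$. The same follows for $s_j$, and then for $t_j$. In particular,
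$$\beta w'=\operatorname{av}\chi_js_j\lesssim Yw'.$$

**Step 7: The widths.** By the definition of $c_j$,
$$\frac{\ell_j}{\ell_j'}=(1-\beta)\,b\,\exp\Big(\log\frac{N_j'}{bN_j}-t_j\Big).$$
The exponent is bounded and is $O_{\rm av}(Yw')$. Using (8) and $\ell_j'\lesssim1$, we obtain
$$\operatorname{av}|\ell_j-\ell_j'|\lesssim(\beta+\xi)w'+Yw'\lesssim Yw'.$$
All three terms of $X$ are now $O(Y)$, as required. ∎

### Proof of Theorem 2

The lower bound combines Proposition 1 with the binary case of Theorem 1.

For the upper bound, we may assume $n\ge CJ\log n$ and $n\ge1/\alpha$, since otherwise returning zero suffices. Condition on the success of Lemma 2. A volume bound gives $L\lesssim(d+J)\log n$.

Moving the true cell model to its nearest net point changes the conditional log-density of $(j,V)$ by $O(n^{-2})$. It therefore changes the law of both batches by $O(1/n)$ in total variation. Since the loss is bounded, we may assume that the truth $M^*$ lies in $\mathcal N$, at a cost of $O(1/n)$ in risk.

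Let $\delta=C_1\sqrt{L/m}$ for a sufficiently large constant $C_1\ge1$. Because $JP_j\asymp1$, we have $\operatorname{dist}(M,M^*)\lesssim\mathsf h(M)$. By (T4), except with probability $2/n$, the set $\mathcal C$ contains $M^*$ and has diameter at most $\delta$. Condition on such a first batch.

If $\operatorname{sd}(\widehat\lambda)\le\delta$, Lemma 4 bounds the loss of every member of $\mathcal C$ by $O(\delta^2/\alpha^2)$. Otherwise, standardize $\phi$ as in (4), which does not change the output of the algorithm. Then $\|\phi\|=1$ and $\|\phi\|_\infty\lesssim1/\delta$.

By Lemma 3, the kernel of $\widetilde W_\pm(M)$ has second moment $O(Q^2)$ and is bounded by $O(Q/\delta)$. By (T3) and a union bound, except with probability $4/n$,
$$|\widetilde W_\pm(M)-W_\pm(M)|\le Q\delta\quad\text{for all }M\in\mathcal N.\tag{16}$$

Given one observation and the covariate of a second, the two share a cell with probability $O(1/J)$. Hence
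$$\mathbb E\big[|f_\pm|\ \big|\ x,j,V\big]\lesssim1+|\phi(x)|,\qquad\mathbb Ef_\pm^2\lesssim J.$$
By (T3), the variable $z_0=\max_\pm|\widehat W_\pm-W_\pm(M^*)|$ satisfies $\mathbb Ez_0^2\lesssim1/m+J/m^2\lesssim1/n$.

Let $M'$ be the selected model. Its criterion is no larger than that of $M^*$, so (16) gives
$$\max_\pm|W_\pm(M')-W_\pm(M^*)|\le2z_0+(Q'+Q^*)\delta.$$
By Lemma 4, its loss is $O(\delta^2/\alpha^2+J^2z_0^2/\alpha^4)$. Take expectations and use $J\asymp K$. The exceptional events contribute $O(1/n)$. ∎

### Proof of Theorem 3

*Upper bound.* Discard the censored observations. The rest follow the model whose windows are cut at $t_c$, which has inclusion probability at least $\alpha p$. By Assumption 1, their covariate law has density $\asymp1$ with respect to $\mu$. We may assume $pn\ge4$. At least $pn/2$ observations remain, except with probability $O(1/(pn))$. Apply Theorem 2.

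*Lower bound.* The first term comes from Proposition 1. For the second, let $x$ be uniform on $\{0,1\}$, and set $t_c=w=16\alpha p/3<4\alpha$. Use $K-1$ standard windows on $(0,w)$ and a last window $(w,4\alpha)$ of weight one.

The first model has $h_0\equiv1$ and hazard ratio $2$. As in (5), its inclusion probabilities are at least $1.29\alpha$. For $\lambda\in\{1,2\}$, the probability of being uncensored is $O(p)$ and is at least
$$\frac34\cdot\frac{1-e^{-\lambda w}}{1-e^{-4\lambda\alpha}}\ge\frac34\cdot\frac w{4\alpha}=p.$$

The second model has hazard ratio $1+1/\kappa$, with $\kappa\in[0.9,1]$. On the first $K-1$ windows, use the baseline of Lemma 1. On the last, set $\widetilde H_0=\Phi_a$ for some $a\in[w,4\alpha]$. By (6), $\Phi_a(t)\ge\kappa t$ for $0\le t\le a$, and $\Phi_a(t)\le\kappa t$ for $t\ge a$. So we can still interpolate increasingly across the last gap, and $\widetilde H_0(\tau)\le2$.

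Identity (7) uses only the first part of (1), so it holds on every window. The ratio of unnormalized densities is $\kappa$ when $x=0$, and
$$\frac{1+\kappa}2\,e^{\,t-\widetilde H_0(t)/\kappa}\quad\text{when }x=1.$$
On the last window, the exponent is nonnegative if $a=w$ and nonpositive if $a=4\alpha$. By continuity, we can choose $a$ so that, for $x=1$, the ratio of the total masses of this window is exactly $(1+\kappa)/2$.

On the earlier windows, the exponent lies between $0$ and $O((1-\kappa)w^2/K)$. Thus the inclusion probabilities remain at least $1.29\kappa\alpha>\alpha$, and the probabilities of being uncensored do not decrease. The second model satisfies all the assumptions.

The observed laws coincide for $x=0$. For $x=1$, their ratio is proportional to $e^g$, where $g$ is zero at the censored outcome and $O((1-\kappa)w^2/K)$ elsewhere. By (T1), the divergence per observation is
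$$O\big(p(1-\kappa)^2w^4/K^2\big)=O\big((1-\kappa)^2\alpha^4p^5/K^2\big).$$
The two coefficients differ by $\asymp1-\kappa$. Apply (T2) with $1-\kappa=0.1\min\{1,K/\sqrt{\alpha^4p^5n}\}$. ∎

### Proof of Theorem 4

In both parts, we compare hazard ratio $2$ and $h_0\equiv1$ with hazard ratio $1+1/\kappa$ and a baseline satisfying (1), where $\kappa\ge0.9$. The assumptions hold as in the proof of Theorem 1. The coefficients differ by $\asymp1-\kappa$. By (2), the divergence per truncated observation is $O((1-\kappa)^2\alpha^4/K^2)$.

*(a)* Here $w=2$. Let $g_k(t)=\kappa t-\Phi_{a_k}(t)$. This expression is jointly smooth in $(\kappa,a_k,t)\in[0.9,1]\times[0,2]\times[-1,3]$, and it vanishes identically at $\kappa=1$. Its first $r+1$ derivatives in $t$ are therefore $O_r(1-\kappa)$.

Fix a smooth function $\omega$ that equals one on $[0,3/4]$ and is supported in $(-1/8,7/8)$. Define
$$\widetilde H_0(t)=\kappa t-\sum_k\omega\big(K(t-a_k)/2\big)\,g_k(t).$$
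The summands have disjoint supports, $\widetilde H_0(0)=0$, and (1) holds on the windows. Since $g_k(a_k)=0$, we have $g_k=O((1-\kappa)/K)$ on the support of its summand.

By the product rule, the $i$th derivative of $\widetilde h_0-\kappa$ is $O_r((1-\kappa)K^i)$ for $0\le i\le r$. Take $1-\kappa$ to be a sufficiently small multiple of $K^{-r}$, depending on $r$. Then $\widetilde h_0$ lies in the stated class, and the total divergence is $O(nK^{-2r-2})=O(1)$. Now apply (T2).

*(b)* Use the baseline constructed in Lemma 1. On the windows, $\widetilde h_0=\kappa e^{\widetilde H_0-t}$. On the gaps, it lies between $\kappa$ and $\kappa+4Kb/w$. Hence $|\log\widetilde h_0|\lesssim1-\kappa$ before $\tau$, while $\widetilde h_0=1$ afterward. The divergence per external observation is
$$\int_0^\tau e^{-t}\big(\widetilde h_0-1-\log\widetilde h_0\big)\,dt\lesssim\alpha(1-\kappa)^2.$$
Apply (T2) to the combined data with $1-\kappa=0.1\min\{1,K/(\alpha^2\sqrt n),1/\sqrt{\alpha N}\}$. ∎
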